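# Invariant Risk Minimization as a Convex Program: Out-of-Distribution Optimality from Two Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that exploits spurious correlations can fail in domains unlike those it was trained on. Invariant Risk Minimization (IRM) tries to prevent this by solving a nonconvex bi-level problem over feature maps. Toyota and Fukumizu (2024) proved that its solutions minimize the out-of-distribution (o.o.d.) risk, assuming that every invariance of the training domains is an invariance of all domains. They left open when this assumption holds and how the problem can be solved.

We relax the bi-level problem to least squares over a linear space determined by two domains. For a continuous response, we prove that the relaxation is exact for almost every perturbation of the domains, and that both problems then return the o.o.d.-optimal predictor. All feature maps, including the true invariant feature, may be arbitrary measurable functions. A kernel version of the relaxation runs in polynomial time and converges at a rate whose exponent does not depend on the dimension. In classification exact recovery can fail, but we show that after a small random perturbation the error of IRM with two domains decays polynomially in the number of classes.

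## 1 Introduction

A supervised learner uses whatever predicts the response in its training data, including the background of a photograph or the make of a scanner. Such correlations need not survive a change of domain. Arjovsky et al. (2019) formalized the difficulty as follows. Let $\mathcal E$ be a set of domains, each a law $P^e$ of a pair $(X,Y)\in\mathcal X\times\mathcal Y$, and let $\mathcal R^e(f)$ be the risk of a predictor $f$ under $P^e$. The aim is to minimize

$$\mathcal R^{o.o.d.}(f)=\sup_{e\in\mathcal E}\mathcal R^e(f)\tag{1}$$

with access only to training domains $\mathcal E_{tr}\subset\mathcal E$.

A measurable map $\Phi:\mathcal X\to\mathbb R^{d_{\mathcal H}}$ is an *invariance* of a set of domains if a single Markov kernel gives the conditional law of $Y$ given $\Phi(X)$ in all of them. Write $\mathcal I_{tr}$ and $\mathcal I$ for the invariances of $\mathcal E_{tr}$ and $\mathcal E$. IRM solves

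$$\min_{\Phi\in\mathcal I_{tr},\;w}\ \sum_{e\in\mathcal E_{tr}}\mathcal R^e(w\circ\Phi).\tag{2}$$

Toyota and Fukumizu (2024) proved that continuous solutions of (2) minimize (1). Their main condition is that $\mathcal I_{tr}$ and $\mathcal I$ contain the same continuous maps. They posed four further problems: to justify a method for solving (2), to quantify the error when their conditions fail, to decide when $\mathcal I_{tr}=\mathcal I$ is feasible, and to allow invariant features other than coordinate projections. Together, these ask whether a tractable procedure can find the o.o.d.-optimal predictor from a few domains, knowing nothing about the invariant feature.

This paper gives a positive answer for almost all domains. Suppose that $\Phi$ is an invariance of domains 1 and 2. Reweighting domain 1 by a function $a$ of $\Phi(X)$ changes the law of $Y$, and the same law can be produced in domain 2 by another weight $b$:

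$$\mathbb E_1[a(X)g(Y)]=\mathbb E_2[b(X)g(Y)]\quad\text{for all bounded measurable }g.\tag{3}$$

This constraint is linear in $(a,b)$ and does not mention $\Phi$. It looks much weaker than invariance. We prove that it almost always forces $a$ to depend on the true invariant feature alone, so that (2) is equivalent to a convex problem.

Section 2 states the results for regression and classification and discusses their significance. Section 3 reviews earlier work, Section 4 contains the proofs, and Section 5 lists limitations and open problems.

## 2 Main Results

We first fix the setting common to all results.

**Domains.** Let $\mathcal X\subset\mathbb R^d$ be a Borel set. Let $S:\mathcal X\to\mathbb R^{d_1}$ be any measurable map, with $d_1\le d_{\mathcal H}$, and let $P^I(dy\mid s)$ be a Markov kernel. The learner knows neither $S$ nor $P^I$. We also write $S$ for $S(X)$. The set $\mathcal E$ consists of all laws under which $Y$ has conditional law $P^I$ given $S$. When $S$ is a coordinate projection, this is the setting of Rojas-Carulla et al. (2018) and of Toyota and Fukumizu.

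Under the least square loss we assume that every $P^I(\cdot\mid s)$ has a finite second moment, and we put $f^I=w^I\circ S$ with $w^I(s)=\int y\,P^I(dy\mid s)$. Under the cross entropy loss we put $f^I(x)=P^I(\cdot\mid S(x))$. In both cases $f^I$ minimizes (1), by Lemma 5 below. For $P\in\mathcal E$, let

$$\bar P(dx,dy)=P_X(dx)\,P^I(dy\mid S(x))$$

be the domain with the same inputs and no spurious correlation.

**Training domains.** No guarantee can cover every pair of domains, since the two might coincide. We therefore start from any $P,Q\in\mathcal E$ and perturb the first. For a bounded measurable function $u(x,y)$, put

$$\tilde u=u-\mathbb E_P[u\mid S,Y],\qquad dP^u=(1+\tilde u)\,dP.$$

Call $u$ *admissible* if $\|u\|_\infty<1/4$. Then $P^u$ has the same law of $(S,Y)$ as $P$, so $P^u\in\mathcal E$, and $\frac12P\le P^u\le\frac32P$. The two training domains are

$$P^1=P^u,\qquad P^2=Q.$$

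**The relaxation.** A pair $(a,b)$ of bounded measurable functions on $\mathcal X$ is *balanced* if it satisfies (3). Let $\mathcal B$ be the closure in $L^2(P^1_X)$ of the set of first components of balanced pairs. This linear space is determined by the two training domains.

### 2.1 Case I: Least Square Loss

Let $\mathcal Y=\mathbb R^{d_{\mathcal Y}}$. The convex problem is

$$\min\big\{\mathcal R^1(f):\ \text{every coordinate of }f\text{ lies in }\mathcal B\big\}.\tag{4}$$

For an integer $r\ge0$, let $U^r=C_0^r(\mathbb R^d\times\mathcal Y)$ be the separable Banach space of $C^r$ functions that vanish at infinity together with their derivatives up to order $r$. A Borel set $F\subset U^r$, and any subset of it, is *shy* if some random element $W$ of $U^r$ satisfies $\Pr(u_0+W\in F)=0$ for every $u_0\in U^r$. This is the standard infinite-dimensional analogue of a Lebesgue null set. Countable unions of shy sets are shy, and shy sets have empty interior (Christensen, 1972; Hunt et al., 1992). "Almost every" will mean outside a shy set.

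We use the following conditions.

- **(A)** $P_X$ and $Q_X$ have the same null sets, and $Y$ is square integrable under $P$ and $Q$.
- **(B)** $\bar P\ll P$.
- **(C)** Under $P$ and under $Q$, the conditional law of $Y$ given $X$ is almost surely atomless.
- **(D$_r$)** Under $P$ and under $Q$, $Y$ has a positive conditional density given $X=x$ that is $C^r$ in $y$. The log-density and its $y$-derivatives up to order $r$ are bounded on $\mathcal X\times C$ for every compact $C\subset\mathcal Y$.

**Theorem 1 (the convex relaxation is exact and o.o.d.-optimal).** *Assume (A), (B) and (C). If $r\ge1$, assume also (D$_r$). For all admissible $u\in U^r$ outside a set that is both shy and meagre, the following hold.*

1. *$\mathcal B$ is the space of square integrable functions of $S$, and every $\Phi\in\mathcal I_{tr}$ equals a function of $S$ almost everywhere.*
2. *The bi-level problem (2), over all measurable $\Phi$ and $w$, and the convex problem (4) have the same optimal predictor. Up to $P_X$-null sets it is unique and equals $f^I$.*
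3. *Suppose that $S$ and $w^I$ are continuous and that $P_X$ has full support. Then every solution of (2) over continuous $\Phi$ and $w$ equals $f^I$ everywhere, and therefore minimizes the o.o.d. risk.*

*If (D$_r$) holds for all $r$, the conclusions also hold outside a meagre subset of the Fréchet space $U^\infty=\bigcap_rU^r$.*

**Conditions (A) and (B).** These are overlap conditions. Condition (A) prevents a feature map from reading the domain off the input. Condition (B) says that $X$ does not rule out responses that are possible given $S$. It excludes, for instance, an extra coordinate equal to the sign of $Y$ in both domains. Such a coordinate would form an invariance together with $S$ for every $u$.

**Conditions (C) and (D$_r$).** Condition (C) says that the response is continuous and noisy. For $r=0$, no densities or smoothness are required. Condition (D$_r$) extends the theorem to smooth perturbations. None of the conditions asks $P$ and $Q$ to differ: they may be one and the same strongly spurious domain.

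We next turn (4) into an estimator. Let $d_{\mathcal Y}=1$ and let $\mathcal X$ be compact. Let $\mathcal K$ be the reproducing kernel Hilbert space of a continuous kernel $K$ with $K(x,x)\le1$. A *cell system* is a finite family of measurable functions $\psi_1,\dots,\psi_N:\mathcal Y\to[-1,1]$ with $\psi_i\psi_j=0$ for $i\ne j$. Given $n$ independent samples from each training domain, with empirical means $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$, let $(\hat a,\hat b)$ solve

$$\min_{\|a\|_{\mathcal K},\,\|b\|_{\mathcal K}\le M}\ \hat{\mathbb E}_1(Y-a(X))^2+\lambda\sum_{j=1}^N\Big|\hat{\mathbb E}_1[a(X)\psi_j(Y)]-\hat{\mathbb E}_2[b(X)\psi_j(Y)]\Big|.\tag{5}$$

By the representer theorem, (5) is a second-order cone program with $O(n+N)$ variables. We need two conditions on the kernel.

- **(E)** $f^I$ and a version of $b^I=f^I\cdot(dP_S/dQ_S)\circ S$ belong to $\mathcal K$ and have norm at most $M$.
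- **(F)** There is a random continuous function $V$ on $\mathcal X$, with $|V|\le1$ and with $V$ and $-V$ equal in law, such that $\|\int K(\cdot,x)\,\nu(dx)\|_{\mathcal K}\le\kappa\,\mathbb E|\int V d\nu|$ for every finite signed measure $\nu$.

Condition (E) says that the model is well specified. Condition (F) holds whenever $K$ is the covariance of a centered Gaussian process $G$ with continuous paths. Indeed, take $V=G\,\mathbf 1\{\|G\|_\infty\le t\}/t$ with $\Pr(\|G\|_\infty>t)\le1/4$. The Cauchy–Schwarz inequality and $\sqrt{2/\pi}-1/2>1/4$ give $\kappa=4t$. For the unit-bandwidth Gaussian kernel on the unit ball, $\kappa=O(\sqrt d)$. If $G$ extends to a random element of $C_0^r(\mathbb R^d)$, as it does for this kernel, truncating in that norm makes $V$ bounded in $C^r_0(\mathbb R^d)$.

Fix a nonzero $\psi\in C_c^\infty((0,1)^{d_{\mathcal Y}})$ with $|\psi|\le1$ that is orthogonal to all polynomials of degree less than $r$. For integers $T,\ell\ge1$, the *dyadic system of level $\ell$* on $[-T,T]^{d_{\mathcal Y}}$ consists of the functions $\psi(2^\ell y-j)$, $j\in\mathbb Z^{d_{\mathcal Y}}$, supported in that cube.

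**Theorem 2 (learning from two domains in polynomial time).** *Assume (A), (E), (F) and $\mathbb E_PY^2\le\sigma^2$.*

1. *Let $\psi_1,\dots,\psi_N$ be the indicators of a partition of $\mathcal Y$. Suppose that each cell has conditional probability at most $L/N$ given $X$, under $P$ and under $Q$, and that $\bar P\le LP$. Let $u=\varepsilon\sum_jV_j(x)\psi_j(y)$, where $0<\varepsilon<1/4$ and the $V_j$ are independent copies of $V$. Put $\eta=\sqrt{L/N}+\sqrt{N/n}$ and $\lambda=\frac\sigma2\sqrt{L\kappa/(\varepsilon\eta)}$. Then, averaging over $u$ and the samples,*
$$\mathbb E\|\hat a-f^I\|^2_{L^2(P^1_X)}\le6\sigma M\sqrt{L\kappa\eta/\varepsilon}+\frac{2M^2+4M\sigma}{\sqrt n}.$$
2. *Assume (D$_r$) for some $r\ge0$, and let $V$ be bounded in $C_0^r(\mathbb R^d)$. Use the dyadic system on $[-1,1]$ of level $\ell=\lceil(\log_2n)/(2r+2)\rceil$, with $\lambda=2^{\ell(r+1/4)}$. For almost every admissible $u\in U^r$ there is $C_u<\infty$ such that, for all $n\ge2$,*
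$$\mathbb E\|\hat a-f^I\|^2_{L^2(P^1_X)}\le C_u(\log n)^2\,n^{-1/(8r+8)}.$$
*If $P_X$ has full support, then also $\mathcal R^{o.o.d.}(\hat a)\to\min_f\mathcal R^{o.o.d.}(f)$ in probability.*

Part 1 is non-asymptotic and allows a discrete response. The dimension enters its bound only through the displayed constants. Part 2 gives convergence for one fixed pair of domains.

### 2.2 Case II: Cross Entropy Loss

Let $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$. Now Condition (C) fails, and exact recovery can fail with it. For example, let $S$ be constant, and suppose that the $2m$ class-conditional laws of $X$ have linearly independent Lebesgue densities. By Lyapunov's convexity theorem, the range of $A\mapsto(P^e(X\in A\mid Y=y))_{e,y}$ is convex. It lies in no hyperplane and is symmetric about $(\frac12,\dots,\frac12)$, so that point is interior. Hence some set $A$ and some $t>0$ satisfy $P^e(X\in A\mid Y=y)=\frac12+t\mathbf 1\{y=1\}$ for both $e$. The feature $\mathbf 1_A$ is then a spurious invariance with smaller training risk than $f^I$.

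The next theorem shows that the harm done by all such features vanishes as $m$ grows. Let $\mathcal X=[0,1]^{d_1}\times[0,1]^{d_2}$, $d=d_1+d_2$, $S(x)=x_1$ and $r\ge1$. Let $(\phi_i)$ be the basis of $2\pi$-periodic sines and cosines on $\mathbb R^d$, where $\phi_i$ has frequency $z_i\in\mathbb Z^d$. With independent uniform signs $\xi_i$, put

$$V=\sum_i\beta_i\xi_i\phi_i,\qquad\beta_i\propto(1+|z_i|)^{-(r+d+1)},\qquad\sum_i\beta_i=1.\tag{6}$$

For $\Phi\in\mathcal I_{tr}$, let $f_\Phi(x)$ be the common conditional law of $Y$ given $\Phi(X)=\Phi(x)$. It is the optimal predictor based on $\Phi$.

**Theorem 3 (many classes can replace many domains).** *Let $P$ and $Q$ have densities $k_P/m$ and $k_Q/m$ with respect to the product of Lebesgue and counting measure. Suppose that every $k_P(\cdot,y)$ and $k_Q(\cdot,y)$ is at least $1/L$ and has $C^r$ norm at most $L$. Let $u(x,y)=\varepsilon V_y(x)$, where $m^{-1/2}\le\varepsilon<1/4$ and $V_1,\dots,V_m$ are independent copies of (6). Then there is a random variable $\Gamma\ge0$ with*

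$$\mathbb E\,\Gamma\le C(L,r,d)\,(\varepsilon^2m)^{-\frac{r}{2(r+d+1)}}$$

*such that, simultaneously for all measurable $\Phi\in\mathcal I_{tr}$,*

$$\sum_{e=1,2}\mathbb E_e\,\mathrm{KL}\big(f^I(X)\,\|\,f_\Phi(X)\big)\le\sum_{e=1,2}\big(\mathcal R^e(f_\Phi)-\mathcal R^e(f^I)\big)+\Gamma.\tag{7}$$

*In particular, the left side is at most $\Gamma$ for every solution of (2).*

The exponent tends to $1/2$ as $r$ grows. Since $\Phi$ is unrestricted, the conclusion is unchanged if the learner sees $X$ only through an unknown injective Borel map. The density bounds place the theorem in the regime of highly uncertain labels.

### 2.3 Novelty and Significance of Theorems 1–3

**Optimization.** Problem (4) involves no search over feature maps. To our knowledge, it is the first convex reformulation of nonparametric IRM to be proved exact. Theorem 2 carries this through to an efficient estimator whose worst-case risk over all domains tends to the minimum.

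**Generality.** Theorem 1 uses no structural equation model, no regularity of $S$, and no bound on the complexity of $\Phi$. Two domains suffice in every dimension, because the constraints come from the many values of the response. Theorem 3 quantifies the same effect when there are finitely many values.

**The condition $\mathcal I_{tr}=\mathcal I$.** Part 3 of Theorem 1 is the conclusion of Toyota and Fukumizu's regression theorem. In general it cannot be reached by verifying their main condition.

**Proposition 4.** *Let $\mathcal X=\mathbb R^{d_1}\times\mathbb R^{d_2}$, $S(x)=x_1$ and $d_{\mathcal H}\ge\max(d_1,2)$. Suppose that $x_1\mapsto P^I(\cdot\mid x_1)$ is weakly continuous and not constant. For every finite or countable $\mathcal E_{tr}$, the set $\mathcal I_{tr}\setminus\mathcal I$ contains a continuous map.*

## 3 Previous Works

The closest work is that of Toyota and Fukumizu (2024). They show that a continuous invariance of all domains factors through the invariant coordinates, using domains tailored to each offending feature map. We obtain the factorization almost everywhere from one pair of domains, for all measurable maps at once, and from the weaker constraint (3). The optimality of $f^I$ is due to Rojas-Carulla et al. (2018).

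Arjovsky et al. (2019, Section 4.2) observed that two domains often suffice in experiments and asked when this happens. Kamath et al. (2021, Proposition 8) proved such a result for almost all parameters in analytic families on a finite input space, where there are finitely many features to rule out. Rosenfeld et al. (2021) showed, in a Gaussian model with binary labels, that linear IRM needs more domains than there are spurious dimensions. They also exhibited nearly optimal nonlinear predictors that generalize poorly. These three papers define invariance through the optimal predictor, which for a continuous response is weaker than the definition used here.

Gu et al. (2024) obtain nonparametric rates from as few as two domains, and Patel (2026) characterizes invariant sets through kernel embeddings. Both restrict features to subsets of the coordinates and assume an identification condition. Their procedures use nonconvex optimization and enumeration, respectively. Zhou et al. (2026) give conditional hardness results for invariant learning on constructed instances. Our results instead concern perturbed instances, in the spirit of smoothed analysis (Spielman and Teng, 2004).

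When $b=a$ and the law of $Y$ is fixed, (3) becomes class-conditional mean matching (Gong et al., 2016; Chen et al., 2022). Leaving $b$ free lets the law of $S$ change between domains and makes (3) a relaxation of invariance. Wu et al. (2024) found a different linear structure: for a fixed predictor, the grouping functions for which it is multicalibrated form a linear space.

Part 1 of Theorem 1 resembles a completeness condition in instrumental variable models. Genericity of completeness was studied by Andrews (2011) and Chen et al. (2014). Our main estimate adapts the symmetrization method for lower bounds on random linear maps (Plan and Vershynin, 2014; Mendelson, 2015).

## 4 Proofs

### 4.1 Proof Sketch of Main Theorems

Cut $\mathcal Y$ into cells and perturb domain 1 independently on each cell. Constraint (3) gives one equation per cell. If $a$ depends on anything other than $S$, the perturbation adds independent noise to these equations.

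One might expect the freedom in $(a,b)$ to be enough to cancel the noise. However, $a$ and $b$ see $Y$ only through $X$, and $X$ says little about which small cell contains $Y$. As a result, the equations have small Rademacher complexity even over all bounded measurable pairs. Lemma 6 makes this precise. Applying it at every scale gives Theorem 1, keeping track of the constants gives Theorem 2, and taking the cells to be classes gives Theorem 3.

### 4.2 Two Lemmas

**Lemma 5.** *The predictor $f^I$ minimizes (1). Suppose further that $P^1_X\ll P^2_X$ and $\Phi\in\mathcal I_{tr}$. Let $\rho$ be the density of the law of $\Phi(X)$ in domain 1 with respect to its law in domain 2. If $h$ and $h\rho$ are bounded, then $(h\circ\Phi,(h\rho)\circ\Phi)$ is balanced. Moreover, $\mathcal B$ contains every square integrable function of $\Phi$.*

For the second lemma, fix a cell system $(\psi_j)$, a number $\varepsilon>0$, and a symmetric random continuous function $V$ with $|V|\le1$ on $\mathcal X$. For bounded $a,b,u,g$, write $\tilde a=a(X)-\mathbb E_P[a(X)\mid S,Y]$ and

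$$\Delta_u(a,b;g)=\mathbb E_P[(1+\tilde u)\,a(X)g(Y)]-\mathbb E_Q[b(X)g(Y)],\qquad D_u(a,b)=\sum_j|\Delta_u(a,b;\psi_j)|.$$

These quantities make sense even when $u$ is not admissible. Put

$$\nu^a_j(A)=\mathbb E_P[\tilde a\,\mathbf 1_A(X)\,\psi_j(Y)^2],\qquad\|\nu\|_V=\mathbb E\Big|\int Vd\nu\Big|,\qquad\omega=\sum_j\psi_j^2,$$

and define

$$Z(u)=\sup_{|a|,|b|\le1}\Big\{\varepsilon\sum_j\|\nu_j^a\|_V-D_u(a,b)\Big\}.\tag{8}$$

Then $Z\ge0$, and $Z$ is Lipschitz in the supremum norm. All suprema over $(a,b)$ may be restricted to a countable $L^1$-dense family, so they are measurable. Finally, let

$$\gamma(u)=\mathbb E_P\sqrt{\textstyle\sum_j\mathbb E_P[(1+\tilde u)\psi_j\mid X]^2}+\mathbb E_Q\sqrt{\textstyle\sum_j\mathbb E_Q[\psi_j\mid X]^2},$$

$$\chi=\mathbb E_P\sqrt{\textstyle\sum_jP(\psi_j\ne0\mid X)^2}+\mathbb E_Q\sqrt{\textstyle\sum_jQ(\psi_j\ne0\mid X)^2}.$$

Note that $\gamma(u)\le(1+2\|u\|_\infty)\chi$.

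**Lemma 6.** *Let $u_0$ be bounded and measurable, and let $u=u_0+\varepsilon\sum_jV_j\psi_j$, where the $V_j$ are independent copies of $V$. Then*

$$\mathbb EZ(u)\le2\gamma(u_0)+4\varepsilon\chi.$$

**Proof of Lemma 5.** For $e\in\mathcal E$, let $\bar e$ be the domain with law $\bar P^e$. In that domain $f^I$ is the Bayes predictor, and $(S,Y)$ has the same law as in $e$. Thus $\mathcal R^{o.o.d.}(f)\ge\mathcal R^{\bar e}(f)\ge\mathcal R^{\bar e}(f^I)=\mathcal R^e(f^I)$ for all $f$ and $e$. This proves the first claim.

Let $\bar g(\Phi)$ be the common conditional expectation of $g(Y)$ given $\Phi(X)$. Then

$$\mathbb E_1[h(\Phi)g(Y)]=\mathbb E_1[(h\bar g)(\Phi)]=\mathbb E_2[(h\rho\bar g)(\Phi)]=\mathbb E_2[(h\rho)(\Phi)g(Y)].$$

For square integrable $h$, apply this to $h\mathbf 1\{|h|\le t,\ \rho\le t\}$ and let $t\to\infty$. ∎

**Proof of Lemma 6.** Write $\Delta_j=\Delta_u(a,b;\psi_j)$. The cells are disjoint and conditional expectation is self-adjoint, so

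$$\Delta_j=\Delta_{u_0}(a,b;\psi_j)+\varepsilon\,\mathbb E_P[a\tilde V_j\psi_j^2]=\Delta_{u_0}(a,b;\psi_j)+\varepsilon\int V_j\,d\nu_j^a.$$

Hence the $\Delta_j$ are independent processes indexed by $(a,b)$. A symmetric random variable $\zeta$ satisfies $\mathbb E|t+\zeta|\ge\mathbb E|\zeta|$ for every $t\in\mathbb R$. Therefore $\mathbb E|\Delta_j|\ge\varepsilon\|\nu_j^a\|_V$.

Let $\xi_j$ be independent uniform signs. The contraction inequality states that $\mathbb E\sup_{t\in A}\sum_j\xi_j|t_j|\le\mathbb E\sup_{t\in A}\sum_j\xi_jt_j$ for bounded $A\subset\mathbb R^N$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Symmetrization followed by contraction gives

$$\mathbb EZ(u)\le\mathbb E\sup_{a,b}\sum_j\big(\mathbb E|\Delta_j|-|\Delta_j|\big)\le2\,\mathbb E\sup_{a,b}\sum_j\xi_j|\Delta_j|\le2\,\mathbb E\sup_{a,b}\sum_j\xi_j\Delta_j.$$

The last supremum equals $\mathbb E_P|\sum_j\xi_jA_j|+\mathbb E_Q|\sum_j\xi_jB_j|$, where

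$$A_j=\mathbb E_P[(1+\tilde u_0)\psi_j+\varepsilon\tilde V_j\psi_j^2\mid X],\qquad B_j=\mathbb E_Q[\psi_j\mid X].$$

Its mean over the signs is at most $\mathbb E_P(\sum_jA_j^2)^{1/2}+\mathbb E_Q(\sum_jB_j^2)^{1/2}$. Since $|\tilde V_j|\le2$, the triangle inequality in $\mathbb R^N$ bounds this by $\gamma(u_0)+2\varepsilon\chi$. ∎

### 4.3 Proof of Theorem 1

We first combine perturbations at infinitely many scales.

**Lemma 7.** *Assume either (D$_r$), or $r=0$ and (C). Let $C_T=[-T,T]^{d_{\mathcal Y}}$ for an integer $T\ge1$, and let $V$ be as above and bounded in $C_0^r(\mathbb R^d)$. There are cell systems $(\psi_{\ell j})_j$, numbers $\varepsilon_\ell>0$ and a random element $W$ of $U^r$ such that the associated $Z_\ell$ and $\omega_\ell$ have the following properties.*

1. *$\mathbb EZ_\ell(u_0+W)/\varepsilon_\ell\to0$ for every $u_0\in U^r$.*
2. *For some $c>0$, $\mathbb E_P[H\omega_\ell]\to c\,\mathbb E_P[H\mathbf 1_{C_T}(Y)]$ for every bounded measurable $H(X,Y)$.*

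*Under (D$_r$), one can take the dyadic systems and $\varepsilon_\ell=\ell^{-2}2^{-\ell r}$. In that case $\mathbb EZ_\ell(u_0+W)=O(2^{-\ell(r+d_{\mathcal Y}/2)})$.*

**Proof of Lemma 7.** In both cases we set

$$W=\sum_{\ell\ge1}\varepsilon_\ell\sum_jV_{\ell j}\psi_{\ell j},$$

with independent copies $V_{\ell j}$ of $V$. For the choices below, the $U^r$ norms of the levels have a summable deterministic bound. Let $u_\ell$ be $u_0+W$ with level $\ell$ removed. The $u_\ell$ are then bounded in $U^r$ by a deterministic constant. Conditioning on $u_\ell$, Lemma 6 gives

$$\mathbb EZ_\ell(u_0+W)\le2\,\mathbb E\gamma_\ell(u_\ell)+4\varepsilon_\ell\chi_\ell.\tag{9}$$

*The case $r=0$ under (C).* Take $\varepsilon_\ell=2^{-\ell}$. Let $Y'$ be a conditionally independent copy of $Y$ given $X$. If every set $\{\psi_j\ne0\}$ has diameter at most $\delta$, Jensen's inequality gives

$$\chi\le P(|Y-Y'|\le\delta)^{1/2}+Q(|Y-Y'|\le\delta)^{1/2}.$$

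By (C), the right side tends to $0$ as $\delta\to0$. Choose $\delta_\ell$ so that it is at most $4^{-\ell}$.

Partition $C_T$ into finitely many Borel sets of diameter less than $\delta_\ell/2$. Choose compact subsets $H_j$ of these sets that together miss at most $1/\ell$ of the $P_Y$-mass of $C_T$. Put $\psi_{\ell j}=(1-\operatorname{dist}(\cdot,H_j)/t)_+$. For small $t>0$, this is a cell system with $\chi_\ell\le4^{-\ell}$ and $\|\omega_\ell-\mathbf 1_{C_T}\|_{L^1(P_Y)}\le2/\ell$. Property 2 follows, and (9) is $O(4^{-\ell})$, which gives property 1.

*The case (D$_r$).* Let $p(y\mid x)$ be the conditional density under $P$. Then

$$\mathbb E_P[u_\ell\mid S=s,Y=y]=\frac{\int u_\ell(x,y)\,p(y\mid x)\,P(dx\mid s)}{\int p(y\mid x)\,P(dx\mid s)}.$$

By (D$_r$), the $y$-derivatives of $(1+\tilde u_\ell)\,p(y\mid x)$ up to order $r$ are therefore bounded on $\mathcal X\times C_T$, uniformly in $\ell$. The same is true of the conditional density under $Q$.

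Taylor's formula and the vanishing moments of $\psi$ show that each conditional expectation in $\gamma_\ell(u_\ell)$ is $O(2^{-\ell(r+d_{\mathcal Y})})$. There are $O(2^{\ell d_{\mathcal Y}})$ cells. Thus $\gamma_\ell(u_\ell)=O(2^{-\ell(r+d_{\mathcal Y}/2)})$, and boundedness of the densities gives $\chi_\ell=O(2^{-\ell d_{\mathcal Y}/2})$. Now (9) yields the stated bound and property 1.

On $C_T$, the function $\omega_\ell$ is a rescaled periodic function with mean $\int\psi^2$ and period $2^{-\ell}$. It converges weak-\* in $L^\infty(dy)$ to $(\int\psi^2)\mathbf 1_{C_T}$. Since $P_Y$ has a density, property 2 follows. ∎

**Proof of Theorem 1.** Fix a countable set $\mathcal V\subset C_c^\infty(\mathbb R^d)$ that is contained and dense in the unit ball of $C_0(\mathbb R^d)$. For $v\in\mathcal V$ and integers $T,q\ge1$, let $F(v,T,q)$ be the set of $u\in U^r$ for which some $a,b$ with $|a|,|b|\le1$ satisfy

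$$\Delta_u(a,b;g)=0\ \text{ for all bounded }g,\qquad|\mathbb E_P[\tilde a\,v(X)\mathbf 1_{C_T}(Y)]|\ge1/q.\tag{10}$$

**Step 1: $F(v,T,q)$ is closed under uniform convergence.** Let $u_n\to u$ uniformly, with witnesses $(a_n,b_n)$. A subsequence converges weak-\* in $L^\infty(P_X)\times L^\infty(Q_X)$. Both parts of (10) pass to the limit, the second because $\mathbb E_P[\tilde av\mathbf 1_{C_T}]=\mathbb E_P[a\tilde v\mathbf 1_{C_T}]$.

**Step 2: $F(v,T,q)$ is shy.** Apply Lemma 7 with $V=\xi v$, where $\xi$ is a uniform sign. Fix $u_0$ and put $u=u_0+W$. By Fatou's lemma, $\liminf_\ell Z_\ell(u)/\varepsilon_\ell=0$ almost surely. By (8), every pair with $|a|,|b|\le1$ that satisfies the first part of (10) obeys

$$|\mathbb E_P[\tilde av\,\omega_\ell]|\le Z_\ell(u)/\varepsilon_\ell\quad\text{for all }\ell.$$

The left side converges to $c\,|\mathbb E_P[\tilde av\mathbf 1_{C_T}]|$, which must therefore vanish. Hence $u\notin F(v,T,q)$ almost surely.

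Each $F(v,T,q)$ is closed and shy, and so nowhere dense. Their union is shy and meagre. If this holds for all $r$, then these sets are also closed and nowhere dense in $U^\infty$, because $U^\infty$ is dense in every $U^r$. From now on, $u$ is admissible and lies outside the union.

**Step 3: balanced functions depend only on $S$.** Let $(a,b)$ be balanced. After rescaling, $|a|,|b|\le1$, so $\mathbb E_P[\tilde av\mathbf 1_{C_T}]=0$ for all $v\in\mathcal V$ and all $T$. Letting $T\to\infty$, we see that the signed measure $A\mapsto\mathbb E_P[\tilde a\mathbf 1_A(X)]$ is zero. Hence $\mathbb E_P\tilde a^2=\mathbb E_P[\tilde a\,a]=0$.

Thus $a(X)=\alpha(S,Y)$ holds $P$-almost surely for a bounded measurable $\alpha$. By (B), it also holds $\bar P$-almost surely. Integrating over $y$ gives

$$a(x)=\int\alpha(S(x),y)\,P^I(dy\mid S(x))\quad\text{for }P_X\text{-almost every }x.$$

**Step 4: conclusion.** By Step 3, $\mathcal B$ consists of functions of $S$. The map $S$, padded with zeros, is an invariance. So Lemma 5 shows that $\mathcal B$ contains all square integrable functions of $S$. If $\Phi\in\mathcal I_{tr}$, the same lemma puts the arctangent of each coordinate of $\Phi$ in $\mathcal B$. This proves part 1.

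The solution of (4) is now $\mathbb E_1[Y\mid S]=f^I$. By part 1 and (A), each predictor $f$ feasible for (2) is a function of $S$ almost everywhere in both domains. Hence

$$\mathcal R^e(f)=\mathcal R^e(f^I)+\mathbb E_e\|f(X)-f^I(X)\|^2,\qquad e=1,2.$$

Since $f^I$ is feasible, part 2 follows. Under the hypotheses of part 3, $f^I$ is feasible with continuous maps. A continuous solution then agrees with $f^I$ on a dense set, and so everywhere. It minimizes (1) by Lemma 5. ∎

### 4.4 Proof of Theorem 2

Let $\tau(a)=\|a-\mathbb E_P[a\mid S]\|_{L^2(P_X)}$ be the distance from $a$ to the functions of $S$. Define $Z$ by (8), with the $V$ of Condition (F) and any $\varepsilon>0$.

**Lemma 8.** *Under the common assumptions of Theorem 2, suppose that $\mathbb E_P[\tilde a^2\omega]\ge c\,\tau(a)^2$ for some $c>0$ and all bounded $a$. Then, for every admissible $u$,*

$$\mathbb E\|\hat a-f^I\|^2_{L^2(P_X^1)}\le\frac{3\sigma^2M\kappa}{2c\,\varepsilon\lambda}+\lambda M\Big(Z(u)+4\sqrt{N/n}\Big)+\frac{2M^2+4M\sigma}{\sqrt n}.$$

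**Proof of Lemma 8.** Let $a,b$ have norm at most $M$ in $\mathcal K$, so that $|a|,|b|\le M$. By (F),

$$\mathbb E_P[\tilde a^2\psi_j^2]=\int a\,d\nu_j^a\le M\kappa\|\nu_j^a\|_V.$$

Sum over $j$ and apply (8) to $(a/M,b/M)$. With $\theta=c\varepsilon/(M\kappa)$, this gives

$$\theta\,\tau(a)^2\le D_u(a,b)+MZ(u).\tag{11}$$

In domain 1, the residual $Y-f^I$ is orthogonal to functions of $S$ and has norm at most $\sigma$. Since $P^1\le\frac32P$,

$$2\,\mathbb E_1[(Y-f^I)(a-f^I)]=2\,\mathbb E_1\big[(Y-f^I)(a-\mathbb E_P[a\mid S])\big]\le\sqrt6\,\sigma\tau(a)\le\lambda\theta\,\tau(a)^2+\frac{3\sigma^2}{2\lambda\theta}.$$

Expanding the square in $\mathcal R^1(a)$ and using (11), we obtain

$$\|a-f^I\|^2_{L^2(P^1_X)}\le\mathcal R^1(a)-\mathcal R^1(f^I)+\lambda D_u(a,b)+\lambda MZ(u)+\frac{3\sigma^2}{2\lambda\theta}.\tag{12}$$

Let $\delta_1$ be the largest deviation, over the feasible set of (5), of $\mathcal R^1(a)-\mathcal R^1(f^I)$ from its empirical version. Define $\delta_2$ in the same way for $D_u(a,b)$. The pair $(f^I,b^I)$ is feasible by (E) and balanced by Lemma 5. Minimality of $(\hat a,\hat b)$ therefore gives

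$$\mathcal R^1(\hat a)-\mathcal R^1(f^I)+\lambda D_u(\hat a,\hat b)\le\delta_1+2\lambda\delta_2.\tag{13}$$

The mean of $n$ independent copies of a Hilbert-space random element $H$ has expected deviation at most $(\mathbb E\|H\|^2/n)^{1/2}$. Applied to $K(\cdot,X)\otimes K(\cdot,X)$ and $YK(\cdot,X)$, this gives $\mathbb E\delta_1\le(2M^2+4M\sigma)/\sqrt n$. Applied to $\psi_j(Y)K(\cdot,X)$, it gives

$$\mathbb E\delta_2\le M\sum_{e,j}(\mathbb E_e\psi_j^2/n)^{1/2}\le2M\sqrt{N/n}.$$

Combining these bounds with (12) and (13) proves the lemma. ∎

**Proof of Theorem 2.** Write $\alpha(S,Y)=\mathbb E_P[a\mid S,Y]$.

*Part 1.* Here $\omega=1$. Under $\bar P$, the variables $X$ and $Y$ are independent given $S$. Hence

$$\mathbb E_P\tilde a^2\ge L^{-1}\,\mathbb E_{\bar P}(a-\alpha(S,Y))^2\ge L^{-1}\tau(a)^2.$$

Also $\chi\le2\sqrt{L/N}$, so Lemma 6 with $u_0=0$ gives $\mathbb EZ(u)\le6\sqrt{L/N}$. Apply Lemma 8 with $c=1/L$ and average over $u$. For the stated $\lambda$, each of the first two terms is at most $3\sigma M\sqrt{L\kappa\eta/\varepsilon}$.

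*Part 2.* Apply Lemma 7 with $T=1$ and the dyadic systems. The Borel function

$$u\longmapsto\sum_{\ell\ge1}\ell^{-2}\,2^{\ell(r+1/2)}Z_\ell(u)$$

has finite expectation at $u_0+W$ for every $u_0$. It is therefore finite for almost every $u$. For such $u$, we have $Z_\ell(u)=O(\ell^22^{-\ell(r+1/2)})$.

By (D$_r$), $p(y\mid x)\ge c_0>0$ on $\mathcal X\times[-1,1]$. Thus

$$\mathbb E_P[\tilde a^2\omega_\ell]\ge c_0\int\omega_\ell(y)\,\mathbb E_{P_X}(a-\alpha(S,y))^2\,dy\ge2c_0\Big(\int\psi^2\Big)\tau(a)^2.$$

Lemma 8 applies with $c$ independent of $\ell$. Substitute $N=2^{\ell+1}$, $\varepsilon=\ell^{-2}2^{-\ell r}$, $\lambda=2^{\ell(r+1/4)}$ and $n\asymp2^{\ell(2r+2)}$. Every term is then $O(\ell^22^{-\ell/4})$, which is the stated rate.

Finally, the closed ball of radius $M$ in $\mathcal K$ is compact in $C(\mathcal X)$. If $P_X$ has full support, the $L^2(P_X^1)$ norm and the supremum norm induce the same topology on this ball. So $\|\hat a-f^I\|_\infty\to0$ in probability. In every domain,

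$$\mathcal R^e(\hat a)^{1/2}\le\mathcal R^e(f^I)^{1/2}+\|\hat a-f^I\|_\infty.$$

Taking the supremum over $e$ and using Lemma 5 completes the proof. ∎

### 4.5 Proof of Theorem 3

Constants denoted by $C$ depend only on $L,r,d$. Take $\psi_j=\mathbf 1_{\{j\}}$. Under $P$ and $Q$, every class has conditional probability at most $L^2/m$ given $X$. Hence $\chi\le2L/\sqrt m$, and Lemma 6 gives $\mathbb EZ(u)\le6L/\sqrt m$.

**Step 1: balanced functions barely detect spurious signals.** Let $(a,b)$ be balanced with $|a|,|b|\le1$. Let $\|h\|_{C^r}\le1$ and $\int h(x_1,x_2)\,dx_2=0$ for all $x_1$. We claim that, for every $J\ge1$,

$$\Big|\int ah\,dx\Big|\le C\big(J^{-r}+J^{d+1}Z(u)/\varepsilon\big).\tag{14}$$

The measure $\nu_j^a$ has density $(a(x)-\alpha(x_1,j))\,k_P(x,j)/m$, where $\alpha(S,Y)=\mathbb E_P[a\mid S,Y]$. Put $v_j=h/k_P(\cdot,j)$. Since $h$ integrates to zero in $x_2$,

$$\int v_j\,d\nu_j^a=\frac1m\int ah\,dx.$$

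By the Sobolev extension theorem, $v_j$ extends to a $2\pi$-periodic function $\sum_ic_i\phi_i$ with $\sum_i(1+|z_i|)^{2r}c_i^2\le C$. The part with $|z_i|>J$ has $L^2$ norm at most $CJ^{-r}$, so it contributes at most $CJ^{-r}/m$ to $\int v_j\,d\nu_j^a$. By the Cauchy–Schwarz and Khintchine inequalities, the remaining part contributes at most

$$\Big(\sum_{|z_i|\le J}\frac{c_i^2}{\beta_i^2}\Big)^{1/2}\Big(\sum_i\beta_i^2\Big(\int\phi_i\,d\nu_j^a\Big)^2\Big)^{1/2}\le CJ^{d+1}\|\nu_j^a\|_V.$$

Since $D_u(a,b)=0$, definition (8) gives $\sum_j\|\nu_j^a\|_V\le Z(u)/\varepsilon$. Summing over $j$ proves (14).

**Step 2: decomposition of the risk.** Put $k_1=k_P(1+\tilde u)$, $k_2=k_Q$ and $\bar k_e=\frac1m\sum_yk_e(\cdot,y)$. The series (6) satisfies $\|V\|_{C^r}\le C$, and

$$\tilde u(\cdot,y)=\varepsilon V_y-\varepsilon\,\frac{\int V_y\,k_P(\cdot,y)\,dx_2}{\int k_P(\cdot,y)\,dx_2}.$$

So each $k_e(\cdot,y)$ has $C^r$ norm at most $C$ and is at least $1/(2L)$. Let

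$$\pi_y(x_1)=\frac{\int k_e(x,y)\,dx_2}{\int\bar k_e(x)\,dx_2},\qquad h_{e,y}=k_e(\cdot,y)-\bar k_e\,\pi_y.$$

For both $e$, the continuous function $\pi_y$ equals $mP^I(y\mid x_1)$ almost everywhere. Moreover, $\|h_{e,y}\|_{C^r}\le C$ and $\int h_{e,y}\,dx_2=0$.

Fix $\Phi\in\mathcal I_{tr}$ and put $a_y(x)=\log(m\,f_\Phi(x)_y)$. Since $f_\Phi(X)_y=\mathbb E_Q[Q(Y=y\mid X)\mid\Phi]$, we may take $|a_y|\le2\log L$. The density $\rho$ in Lemma 5 is at most $2L^2$. Thus $a_y$ belongs to a balanced pair bounded by $C$. The cross entropy risk satisfies

$$\begin{aligned}\mathcal R^e(f_\Phi)-\mathcal R^e(f^I)&=\frac1m\sum_y\int(\bar k_e\pi_y+h_{e,y})(\log\pi_y-a_y)\,dx\\&=\mathbb E_e\,\mathrm{KL}\big(f^I(X)\,\|\,f_\Phi(X)\big)-\frac1m\sum_y\int a_y\,h_{e,y}\,dx.\end{aligned}$$

**Step 3: conclusion.** Applying (14) to each integral in the last sum proves (7) with

$$\Gamma=C\big(J^{-r}+J^{d+1}Z(u)/\varepsilon\big).$$

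The choice $J=(\varepsilon^2m)^{1/(2(r+d+1))}$ gives the bound on $\mathbb E\Gamma$. A solution of (2) equals $f_\Phi$ almost everywhere for its feature map $\Phi$. Its total risk is at most that of the feasible predictor $f^I$, which proves the last assertion. ∎

### 4.6 Proof of Proposition 4

Choose $s,s'$ with $P^I(\cdot\mid s)\ne P^I(\cdot\mid s')$. By continuity, this persists when the two points are moved slightly.

If $d_1\ge2$, small perpendicular translates of the segment $[s,s']$ form an uncountable disjoint family. We may therefore assume that $I=[s,s']$ is null for the law of $X_1$ in every training domain. Put $\Psi(t)=\operatorname{dist}(t,I)\,(t-s)$. Along each ray from $s$, the direction of $\Psi$ is that of the ray, and its length is strictly increasing outside $I$.

If $d_1=1$, we may assume that neither point is an atom in any training domain. Put $I=\{s,s'\}$ and $\Psi(t)=(t-s)(t-s')\,(1,t)$.

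In both cases $\Psi$ is continuous, vanishes exactly on $I$, and is injective outside $I$. Let $\Phi(x)$ be $\Psi(x_1)$, padded with zeros. In every training domain, $\Phi(X)$ determines $X_1$ almost surely through one and the same Borel map, so $\Phi\in\mathcal I_{tr}$. However, two domains with $X_1=s$ and $X_1=s'$ give the same constant feature and different laws of $Y$. Hence $\Phi\notin\mathcal I$. ∎

## 5 Conclusions

For a continuous response, nonparametric IRM with two domains is almost always equivalent to a convex least squares problem, and its solution is o.o.d.-optimal. Under a kernel model, that solution can be learned in polynomial time. With finitely many uncertain labels, the error of IRM decays polynomially in the number of classes.

Several limitations remain. First, the results hold outside an exceptional set, or on average over a perturbation. A particular parametric family, such as a linear Gaussian model, may lie inside the exceptional set. Second, the proofs use invariance of the whole conditional law. They give no guarantee for invariance of the conditional mean alone, or for the IRMv1 penalty. Third, Theorem 3 bounds the divergence from the o.o.d.-optimal predictor under the training inputs, and does not bound the worst-case risk. Finally, we do not claim that the exponents in Theorems 2 and 3 are optimal. The best dependence on the sample size and on the number of classes is open.
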